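\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\td}{\tau_{\mathrm{d}}}
\newcommand{\tm}{\tau_{\mathrm{m}}}
\newcommand{\tphi}{\tilde{\phi}}

\begin{document}

\title{First-passage-time series for a Brownian particle in a potential with an exponentially decaying drift:\\ a short martingale proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Brownian particle in a one-dimensional potential, pushed by a force that decays exponentially in time, models an integrate-and-fire neuron with an adaptation current. Urdapilleta (2015 \textit{J. Phys. A: Math. Theor.} \textbf{48} 505001) expanded its first-passage-time density in the strength of the force. He derived recurrence equations for the Laplace transforms of the terms and solved them for the Ornstein-Uhlenbeck process, leaving the convergence of the series open. We give a short proof of these results. The recurrence equations express the cancellation of a telescoping sum in It\^o's formula, and we establish them for every continuously differentiable potential in which the undriven particle reaches the threshold with probability one. The same argument shows that the series converges in $L^1$ for every strength of the force. The explicit solutions for the Wiener and Ornstein-Uhlenbeck processes are then read off together, as Taylor coefficients in a single optional stopping identity.
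\end{abstract}

\section{Introduction}

Many questions about noisy systems concern the moment at which a fluctuating quantity first reaches a given level. Such first-passage-time (FPT) problems occur throughout physics, chemistry and biology \cite{Redner}. For a time-homogeneous diffusion on the line, the Laplace transform of the FPT density solves an ordinary differential equation \cite{Darling}. This reduction is generally lost when the drift depends on time.

Spiking neurons provide an important example. In an integrate-and-fire model the voltage diffuses in a potential, and a spike is recorded when it meets a threshold \cite{Tuckwell}. The perfect and leaky models are the Wiener and Ornstein-Uhlenbeck processes. Adaptation adds a current that relaxes exponentially between spikes \cite{Benda}.

Lindner computed the first-order effect of a time-dependent force on the FPT moments \cite{Lindner}. For the exponential force, Urdapilleta obtained all orders of the density, first for the Wiener process \cite{U11,U12} and then for a general potential \cite{U15}. His derivation inserts a power series into the backward Fokker-Planck equation for a survival probability with two time arguments. The resulting equations are Laplace transformed, inverted along contours that move with the order, evaluated at the initial time, and brought back to the Laplace domain. The Ornstein-Uhlenbeck solution is then verified by induction on inhomogeneous Weber equations. The validity of the series is tested numerically.

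Here we prove the general recurrence (section~\ref{general}) and the explicit solutions (section~\ref{explicit}) with one martingale identity each. The ingredients have earlier sources. The expansion of the Cameron-Martin-Girsanov density in Hermite martingales is classical \cite[chapter~IV, section~3]{RY}. Liang \cite{Liang} recently applied it to Brownian motion with a moving boundary, and our convergence estimate is the same as his, with the same proof, in the presence of a potential. The exchange of a decaying drift for a decaying threshold was used by Lindner and Longtin \cite{LL}, and optional stopping at curved boundaries appears in the work of Shepp \cite{Shepp} and Novikov \cite{Novikov}. What we add is the direct passage from these tools to the recurrence equations and to their solutions at all orders.

\section{First-passage time in a general potential: Martingale framework}\label{general}

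\subsection{The undriven system}

Let $a$ denote the threshold, let $D>0$, and let $U$ be continuously differentiable on $(-\infty,a]$. The undriven particle obeys
\begin{equation}\label{undriven}
\rmd X_t=-U'(X_t)\,\rmd t+\sqrt{2D}\,\rmd W_t,\qquad X_0=x\le a,
\end{equation}
up to the time $T=\inf\{t\ge0:X_t=a\}$, where $W$ is a standard Brownian motion. This equation has a weak solution up to a possible explosion, unique in law \cite[theorem~5.5.15]{KS}. We write $\Prob$ and $\E$ for probability and expectation, and
\[
L=D\,\partial_x^2-U'(x)\,\partial_x
\]
for the generator. As in \cite{U15}, we assume throughout that crossing is certain: $\Prob(T<\infty)=1$ for every $x\le a$. For $x<a$ the time $T$ has a density,\footnote{Up to a fixed time, and until the particle leaves an interval $(\ell,a)$, the drift is bounded. By Girsanov's theorem the law of the path is then absolutely continuous with respect to that of a driftless particle, whose hitting time has a density. Let the time tend to $\infty$ and $\ell\to-\infty$.} which we call $\phi_0(x,\tau)$.

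Besides It\^o's formula and basic martingale theory, we use Girsanov's theorem in its simplest form \cite[chapter~VIII]{RY}. If $k\in L^2(0,\infty)$ is deterministic, then $W_t-\int_0^tk\,\rmd u$ is a Brownian motion under the equivalent probability with density $\exp(\int_0^\infty k\,\rmd W-\frac12\int_0^\infty k^2\,\rmd u)$.

\subsection{Adding the exponential drift}

The driven particle, with strength $\epsilon$ and decay rate $\lambda=1/\td>0$, obeys
\begin{equation}\label{driven}
\rmd X_t=\left[-U'(X_t)+\epsilon\lambda\rme^{-\lambda t}\right]\rmd t+\sqrt{2D}\,\rmd W_t,\qquad X_0=x.
\end{equation}
Its expectations are denoted by $\E^\epsilon$ and its FPT density by $\phi$. We prove the following statement, which contains Eqs.~(32), (36) and (37) of \cite{U15}.

\medskip
\noindent\textit{Under the assumptions above, for every real $\epsilon$ and every $x<a$,
\begin{equation}\label{series}
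\phi(x,\tau)=\sum_{n=0}^\infty\epsilon^n\phi_n(x,\tau),\qquad
\int_0^\infty|\phi_n(x,\tau)|\,\rmd\tau\le\frac{(4D\td)^{-n/2}}{\sqrt{n!}},
\end{equation}
with convergence in $L^1(\rmd\tau)$. For $\mathrm{Re}\,s\ge0$, the Laplace transforms $f_n(x)=\tphi_n(x;s)$ satisfy
\begin{equation}\label{rec}
(L-s-n\lambda)f_n=-\lambda f_{n-1}',\qquad n\ge0,\quad f_{-1}=0,
\end{equation}
with boundary values $f_n(a)=\delta_{n0}$. They form the only such solution in which each $f_n$ is bounded on $(-\infty,a]$.}
\medskip

\noindent\textit{The series.} Put
\[
h(t)=\frac{\lambda\rme^{-\lambda t}}{\sqrt{2D}},\qquad G_t=\int_0^th\,\rmd W,\qquad v_t=\int_0^th^2\,\rmd u\le\frac1{4D\td},
\]
and define polynomials $H_n(t)$ in $(G_t,v_t)$ by
\[
Z_t=\exp\left(\epsilon G_t-\tfrac12\epsilon^2v_t\right)=\sum_{n=0}^\infty\epsilon^nH_n(t),\qquad H_{-1}=0.
\]
Thus $H_0=1$ and $H_n(0)=\delta_{n0}$. The generating function shows that $\partial_GH_n=H_{n-1}$ and $(\partial_v+\frac12\partial_G^2)H_n=0$, so It\^o's formula gives $\rmd H_n=hH_{n-1}\,\rmd W$. By the It\^o isometry, $\E H_n(t)^2=v_t^n/n!$. Hence $H_n$ is an $L^2$-bounded martingale and $\E H_n(T)^2\le(4D\td)^{-n}/n!$. In particular, the series for $Z_T$ converges in $L^2$.

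By Girsanov's theorem, weighting $\Prob$ by $Z_\infty$ turns Eq.~(\ref{undriven}) into Eq.~(\ref{driven}). The change of measure is reversible, so the latter equation also has a unique law. Therefore, whenever $\E|g(T)|^2<\infty$,
\begin{equation}\label{expansion}
\E^\epsilon g(T)=\E[g(T)Z_T]=\sum_{n=0}^\infty\epsilon^n\,\E[g(T)H_n(T)].
\end{equation}
This proves Eq.~(\ref{series}) with $\phi_n(x,\tau)=\phi_0(x,\tau)\,\E[H_n(T)\,|\,T=\tau]$, whose $L^1$ norm is at most $\E|H_n(T)|$. The transforms are
\begin{equation}\label{rep}
\tphi_n(x;s)=\E\left[\rme^{-sT}H_n(T)\right].
\end{equation}
This expression is bounded in $x$ and equals $\delta_{n0}$ at $x=a$, where $T=0$.

\medskip
\noindent\textit{The martingale.} Let $f=(f_0,\dots,f_N)$ be any solution of Eq.~(\ref{rec}) up to order $N$ on $(-\infty,a]$, with no boundary conditions imposed. For $n\le N$ and $t\le T$, set
\[
M_n(t)=\sum_{k=0}^n\rme^{-(s+k\lambda)t}f_k(X_t)\,H_{n-k}(t).
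\]
Since $\rmd\langle X,H_j\rangle=\lambda\rme^{-\lambda t}H_{j-1}\,\rmd t$, the drift of the $k$th term is
\[
\rme^{-(s+k\lambda)t}\left[H_{n-k}\,(L-s-k\lambda)f_k+\lambda\rme^{-\lambda t}H_{n-k-1}\,f_k'\right]=A_k-A_{k-1},
\]
where $A_k=\lambda\rme^{-[s+(k+1)\lambda]t}H_{n-k-1}f_k'$ and we have used Eq.~(\ref{rec}). The sum telescopes to $A_n-A_{-1}=0$, so $M_n$ is a local martingale. Let $\sigma\le T$ be a stopping time up to which $f(X_t)$ is bounded by a constant. Then $M_n$ is dominated up to $\sigma$ by a multiple of $\sum_{j\le n}\sup_t|H_j(t)|$, which is integrable by Doob's inequality. Consequently
\begin{equation}\label{key}
f_n(x)=M_n(0)=\E M_n(\sigma).
\end{equation}
If $f$ is bounded and $f_k(a)=\delta_{k0}$, we may take $\sigma=T$. Then $M_n(T)=\rme^{-sT}H_n(T)$, and so $f_n=\tphi_n$.

\medskip
\noindent\textit{Existence.} It remains to check that the functions (\ref{rep}) do solve Eq.~(\ref{rec}). The solutions $f$ of this linear system of $N+1$ second-order equations form a vector space $S$ of dimension $2N+2$. For $\ell<a$, apply Eq.~(\ref{key}) at the exit time $\sigma_\ell$ from $(\ell,a)$. It shows that a solution with $f(\ell)=f(a)=0$ vanishes on $[\ell,a]$, and hence everywhere. The map $f\mapsto(f(\ell),f(a))$ from $S$ to $\mathbb{C}^{2N+2}$ is thus injective, and so it is onto. Choose $f^\ell\in S$ with $f^\ell(\ell)=0$ and $f^\ell(a)=(1,0,\dots,0)$. For each $x$, Eq.~(\ref{key}) and dominated convergence give
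\[
f_n^\ell(x)=\E\left[\rme^{-sT}H_n(T);\,\sigma_\ell=T\right]\longrightarrow\tphi_n(x;s)\qquad(\ell\to-\infty),
\]
because almost every path is bounded on $[0,T]$. A finite-dimensional space of functions is closed under pointwise limits, so $(\tphi_0,\dots,\tphi_N)\in S$. As $N$ is arbitrary, the proof is complete.\footnote{The proof also covers potentials with corners, that is, locally Lipschitz $U$. Solutions of Eq.~(\ref{rec}) then have absolutely continuous derivatives and satisfy it almost everywhere. It\^o's formula holds for such functions \cite[problem~3.7.3]{KS}.}

\medskip
The survival probability follows by integration. We have $F=\sum_n\epsilon^nF_n$, uniformly in $x$ and $\tau$, with $F_n(x,\tau)=\int_\tau^\infty\phi_n(x,u)\,\rmd u$. Since $F_n(x,0)=\E H_n(T)=\delta_{n0}$, its transform is $\tilde F_n=(\delta_{n0}-\tphi_n)/s$ for $\mathrm{Re}\,s>0$. Hence $\tilde F_n(a)=0$ and
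\[
(L-s)\tilde F_0=-1,\qquad(L-s-n\lambda)\tilde F_n=-\lambda\tilde F_{n-1}'\quad(n\ge1),
\]
which are Eqs.~(22) and (30) of \cite{U15}. Likewise, Eq.~(\ref{expansion}) with $g(\tau)=\tau^k$ gives a convergent series for the $k$th moment whenever $\E T^{2k}<\infty$.

\section{Explicit solutions}\label{explicit}

\subsection{The Wiener and Ornstein-Uhlenbeck processes}

Both processes have an affine force, $-U'(x)=\mu-\kappa x$, which we consider on the whole line. Let $\mathrm{Re}\,p\ge0$. For the Wiener process, $\kappa=0$ and $\mu>0$, and we set
\begin{equation}\label{wiener}
\psi_p(x)=\rme^{r(p)(x-a)},\qquad r(p)=\frac{\sqrt{\mu^2+4Dp}-\mu}{2D}.
\end{equation}
For the Ornstein-Uhlenbeck process, $\kappa=1/\tm>0$ and $\mu$ is arbitrary, and we set
\begin{equation}\label{ou}
\psi_p(x)=\rme^{z^2/4}\,\mathcal{D}_{-\tm p}(z),\qquad z=\sqrt{\frac{\tm}{D}}\left(\mu-\frac{x}{\tm}\right),\qquad r(p)=p\sqrt{\frac{\tm}{D}},
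\end{equation}
where $\mathcal{D}_\nu$ is the parabolic cylinder function. In both cases $\psi_p$ is an entire function of $x$, not identically zero, which is bounded as $x\to-\infty$ and satisfies
\begin{equation}\label{ladder}
L\psi_p=p\,\psi_p,\qquad\psi_p'=r(p)\,\psi_{p+\kappa}.
\end{equation}
For Eq.~(\ref{wiener}) this is immediate. For Eq.~(\ref{ou}) it restates three standard properties of $y_\nu=\rme^{z^2/4}\mathcal{D}_\nu(z)$ \cite[sections~12.2, 12.8, 12.9]{NIST}: $y_\nu''-zy_\nu'+\nu y_\nu=0$, $y_\nu'=\nu y_{\nu-1}$, and $y_\nu\sim z^\nu$ as $z\to+\infty$.

\subsection{Density functions of all orders}

We now prove the following formula. The remaining case $\kappa=\lambda$ is treated in the Appendix.

\medskip
\noindent\textit{For either process, let $\kappa\ne\lambda$, $c=\lambda/(\lambda-\kappa)$ and $\mathrm{Re}\,s\ge0$. Then
\begin{equation}\label{solution}
\tphi_n(x;s)=\sum_{k=0}^nb_{n,k}\,\psi_{p_{n,k}}(x),\qquad p_{n,k}=s+k\lambda+(n-k)\kappa,
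\end{equation}
where $b_{0,0}=1/\psi_s(a)$ and, for $n\ge1$,
\begin{equation}\label{coefficients}
b_{n,k}=\frac{c\,r(p_{n-1,k})}{n-k}\,b_{n-1,k}\quad(k<n),\qquad
b_{n,n}=-\sum_{k=0}^{n-1}b_{n,k}\,\frac{\psi_{p_{n,k}}(a)}{\psi_{p_{n,n}}(a)}.
\end{equation}}

Let $m(t)$ be a bounded real solution of $m'+\kappa m=-\lambda\rme^{-\lambda t}$ on $t\ge0$. If $X$ is the driven particle, then $Y_t=X_t+\epsilon m(t)$ obeys the undriven equation, and it stays below a fixed level up to time $T$. Hence $\rme^{-pt}\psi_p(Y_t)$, stopped at $T$, is a bounded martingale, and
\begin{equation}\label{stopping}
\psi_p\big(x+\epsilon m(0)\big)=\E^\epsilon\left[\rme^{-pT}\psi_p\big(a+\epsilon m(T)\big)\right].
\end{equation}
At $\epsilon=0$ this is the classical relation $\psi_p(x)=\psi_p(a)\,\tphi_0(x;p)$ for $x\le a$ \cite{Darling}, which shows in particular that $\psi_p(a)\ne0$.

Take $m(t)=c\,\rme^{-\lambda t}$. For constants $\beta_0,\dots,\beta_N$, define
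\[
R(x,w)=\sum_{k=0}^N\beta_k\,w^k\,\psi_{s+k\lambda}(x+cw).
\]
Summing Eq.~(\ref{stopping}) over $p=s+k\lambda$ with weights $\beta_k\epsilon^k$ gives
\begin{equation}\label{summed}
R(x,\epsilon)=\E^\epsilon\left[\rme^{-sT}R\big(a,\epsilon\rme^{-\lambda T}\big)\right].
\end{equation}
For $n\le N$, the Taylor coefficient of $w^n$ in $R(x,w)$ is
\begin{equation}\label{taylor}
\sum_{k=0}^n\beta_k\,\frac{c^{n-k}}{(n-k)!}\,\psi_{s+k\lambda}^{(n-k)}(x).
\end{equation}
At $x=a$, the factor multiplying $\beta_n$ is $\psi_{s+n\lambda}(a)\ne0$. We can therefore choose $\beta_0,\beta_1,\dots$ in turn so that $R(a,w)=1+O(w^{N+1})$. Since $|\epsilon\rme^{-\lambda T}|\le|\epsilon|$, Eq.~(\ref{summed}) becomes
\[
R(x,\epsilon)=\E^\epsilon\rme^{-sT}+O(\epsilon^{N+1}),
\]
so the expression (\ref{taylor}) equals $\tphi_n(x;s)$. Evaluating its derivatives by Eq.~(\ref{ladder}) gives Eq.~(\ref{solution}), with $b_{k,k}=\beta_k$ and the first rule in Eq.~(\ref{coefficients}). The second rule is our choice of $\beta_n$. This completes the proof.

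For the Ornstein-Uhlenbeck process, $c=1/(1-\td/\tm)$, and Eqs.~(\ref{solution}) and (\ref{coefficients}) are exactly Eqs.~(50), (52) and (54)--(58) of \cite{U15}. For the Wiener process, $c=1$, and they are Eqs.~(39)--(42) of that paper, where a common factor $r(s)$ is taken out of the coefficients with $n\ge1$.

\section{Final remarks and discussion}

We have obtained the recurrence equations from Eq.~(\ref{key}) and their explicit solutions from Eq.~(\ref{stopping}). The shift $s\to s+n\lambda$ appears because each order of the force brings one factor $\rme^{-\lambda t}$ into the martingale. No partial differential equation for the survival probability, second time variable or Laplace inversion is involved. The explicit solutions need no inhomogeneous equation to be solved, and their form need not be known in advance: it is the Taylor expansion of translated eigenfunctions.

The proof also settles the convergence question of \cite{U15}. By Eq.~(\ref{series}), truncating the density at order $N$ produces an $L^1$ error of at most
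\[
\sum_{n>N}\frac{\rho^n}{\sqrt{n!}},\qquad\rho=\frac{|\epsilon|}{\sqrt{4D\td}}.
\]
The same number bounds the error in the survival probability at all times; for the Wiener process this also follows from \cite[theorem~1]{Liang}. The bound is consistent with the simulations in \cite{U15}, where more terms were needed for stronger forcing, weaker noise or faster decay. It does not involve the potential. In particular, although $c$ diverges as $\td\to\tm$, the terms $\phi_n$ remain bounded in $L^1$.

\section*{Appendix}
\subsection*{The Ornstein-Uhlenbeck process with equal time constants}

When $\kappa=\lambda$, take $m(t)=-\lambda t\rme^{-\lambda t}$ and $p=s$ in Eq.~(\ref{stopping}). Since $m$ is bounded and $m(0)=0$, Taylor's formula gives
\[
\psi_s(x)=\sum_{j=0}^N\frac{(\epsilon\lambda)^j}{j!}\,\psi_s^{(j)}(a)\,\E^\epsilon\left[(-T)^j\rme^{-(s+j\lambda)T}\right]+O(\epsilon^{N+1}).
\]
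Expand each expectation by Eq.~(\ref{expansion}) and compare powers of $\epsilon$. We find $\tphi_0=\psi_s(x)/\psi_s(a)$ and
\begin{equation}\label{resonant}
\tphi_n(x;s)=-\sum_{j=1}^n\frac{\lambda^j}{j!}\,\frac{\psi_s^{(j)}(a)}{\psi_s(a)}\,\partial_s^j\tphi_{n-j}(x;s+j\lambda),\qquad n\ge1.
\end{equation}
This determines every order without integration.

In \cite{U15} this case is left as a recursion of Green's function integrals, which can be recovered as follows. By Eq.~(\ref{resonant}), $\tphi_n$ is a finite combination, with coefficients independent of $x$, of the functions $\partial_p^i\psi_p(x)$ at $p=s+n\lambda$. For $x\le a$ we have $|\psi_p'(x)|\le|r(p)\psi_{p+\kappa}(a)|$, because $|\tphi_0|\le1$. Together with Cauchy's estimates in $p$, this shows that each $\tphi_n'$ is bounded. It\^o's formula for $\rme^{-(s+n\lambda)t}\tphi_n(X_t;s)$ and Eq.~(\ref{rec}) then give
\[
\tphi_n(x;s)=\lambda\,\E\int_0^T\rme^{-(s+n\lambda)t}\,\tphi_{n-1}'(X_t;s)\,\rmd t,\qquad n\ge1.
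\]
The right-hand side is the Green's operator of $s+n\lambda-L$, with absorption at $a$, applied to $\lambda\tphi_{n-1}'$.

\end{document}
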